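# Minimax and adaptive posterior concentration for sparse factorizations of big probability tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A high-dimensional contingency table can be modeled as a mixture of $k$ product distributions, each departing from a common baseline in at most $s$ of the $p$ variables. Zhou, Bhattacharya, Herring and Dunson gave a posterior concentration rate for this sparse PARAFAC model when $k$ is bounded and known, $s=o(\log p)$, the component probabilities are bounded below, and the baseline is known. We determine the minimax rate for every $k\le\infty$. For $n$ observations of $p\ge n$ variables with $d$ levels, a uniform baseline and $s\le p^{1-\delta}$, the squared $L_1$ rate is
$$\min\Big\{\frac{ks\log p}{n},\ \Big(\frac{d^s s\log p}{n}\Big)^{1/2},\ 1\Big\}.$$
The untruncated sparse PARAFAC posterior attains it up to a constant, without knowledge of $k$ or $s$. For truncated priors we also justify the weaker sparsity penalty and the empirical baseline used in practice. An example shows that the earlier theorem needs the condition $\log n=O(\log p)$.

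**Keywords:** Adaptation; Contingency table; Empirical Bayes; Minimax rate; PARAFAC; Posterior concentration; Sparsity.

## 1 Introduction

Surveys and genetic studies often record more categorical variables than subjects. The joint distribution of $p$ variables with $d$ levels is a tensor with $d^p$ cells, and it cannot be estimated without structural assumptions. The PARAFAC model of Dunson and Xing (2009) writes it as a mixture of $k$ product distributions, but still has of order $kp$ parameters. Zhou et al. (2013) therefore introduced the sparse PARAFAC (sp-PARAFAC) model, in which each component equals a baseline outside a set of at most $s$ variables.

Their Theorem 3.1 states that the posterior concentrates in $L_1$ at rate $(s\log p/n)^{1/2}$. It assumes that $k$ is bounded, that the prior is truncated at the true $k$, that $s=o(\log p)$, and that the component probabilities are bounded away from zero. It also takes the baseline as known and sets a penalty parameter to $\gamma\asymp p^2$. In practice they recommend $\gamma\asymp p$ and allow the baseline to be estimated. They give no lower bound.

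Counting parameters suggests that the squared rate for general $k$ is $ks\log p/n$. We show that this is correct only up to a critical rank. In high dimensions the squared minimax rate is
$$\rho^2(k,s)=\min\Big\{\frac{ks\log p}{n},\ \Big(\frac{d^s s\log p}{n}\Big)^{1/2},\ 1\Big\}.\tag{1}$$
Uniformly consistent estimation is thus possible exactly when $\min(k,d^s)\,s\log p=o(n)$, and sparse components can make a low rank assumption unnecessary. For example, take $p=n$ binary variables and $s=\lfloor\frac12\log_2n\rfloor$. Mixtures with any number of components can then be estimated in $L_1$ at rate $n^{-1/8}(\log n)^{1/2}$, although they form a set whose dimension exceeds every power of $n$.

The prior of Zhou et al. with $\gamma\asymp p^2$ and no truncation attains (1) for all $k$ and $s$ at once. This follows from an oracle inequality that makes no assumption on the true tensor. A separate argument handles truncated priors with $\gamma\asymp p$ and an empirical baseline.

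## 2 Sparse factor models for tables

### 2.1 Model and prior

Write $[m]=\{1,\dots,m\}$. We observe independent $y_1,\dots,y_n\in[d]^p$ from a probability tensor $\pi^0$, where $d\ge2$ is fixed, $n\ge3$ and $p\ge2$. Put $L=\log(np)$. Given baseline probability vectors $\lambda_0^{(1)},\dots,\lambda_0^{(p)}$, an sp-PARAFAC factorization is
$$\pi=\sum_{h=1}^k\nu_h\,\lambda_h^{(1)}\otimes\cdots\otimes\lambda_h^{(p)},\qquad \lambda_h^{(j)}=\lambda_0^{(j)}\ \text{ for } j\notin S_h,\tag{2}$$
where $\nu$ and the $\lambda_h^{(j)}$ are probability vectors. We call the $S_h$ the *active sets*, the $\lambda_h^{(j)}$ with $j\in S_h$ the *free vectors*, and $D=k+\sum_h|S_h|$ the *size* of the factorization.

The prior $\Pi$ of Zhou et al. has $K\le\infty$ components and is specified by
$$\begin{gathered}
\alpha\sim\mathrm{Gamma}(a_\alpha,b_\alpha),\qquad V_h\mid\alpha\sim\mathrm{Beta}(1,\alpha),\qquad \nu_h=V_h\prod_{i<h}(1-V_i),\\
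\tau_h\sim\mathrm{Beta}(1,\gamma),\qquad \Pr(j\in S_h\mid\tau_h)=\tau_h,\qquad \lambda_h^{(j)}\sim\mathrm{Diri}(a_{j1},\dots,a_{jd})\ \text{ for } j\in S_h.
\end{gathered}$$
All draws are conditionally independent, $b_\alpha$ is a rate parameter, and $V_K=1$ if $K<\infty$.

### 2.2 Induced prior on the active sets

Integrating out $\tau_h$ gives, for a set $S$ with $s$ elements,
$$\Pi(S_h=S)=\frac{\gamma\,s!}{(\gamma+p-s)\cdots(\gamma+p)}\ge\frac{\gamma}{(\gamma+p)^{s+1}}.\tag{3}$$
More generally, let $\tau\sim\mathrm{Beta}(a,b)$ with $a$ a positive integer and $b\ge\gamma$, and let $X\mid\tau\sim\mathrm{Bin}(m,\tau)$ with $m\le p$. For $w\ge1$ with $(w-1)m<\gamma$,
$$\Pr(X=0)=\prod_{i=0}^{a-1}\frac{b+i}{b+m+i}\ge\Big(\frac{\gamma}{\gamma+p}\Big)^a,\qquad Ew^X\le\Big\{1-\frac{(w-1)m}{\gamma}\Big\}^{-a}.\tag{4}$$
The second bound follows from $Ew^X\le Ee^{(w-1)m\tau}$ and $E\tau^i\le a(a+1)\cdots(a+i-1)/\gamma^i$.

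We measure the complexity of a draw from $\Pi$ by
$$U=\sum_{h\le T}|S_h|,\qquad T=\min\Big\{t:\sum_{h>t}\nu_h\le1/n\Big\}.$$
Given $\alpha$, the variables $-\log(1-V_h)$, $h<K$, are exponential with rate $\alpha$. Hence $T-1$ is stochastically at most Poisson with mean $\alpha\log n$, as in Muliere and Tardella (1998).

Let $c_0=\min(1/2,b_\alpha/4)$ and $w=1+c_0\gamma/(p\log n)$. By (4), $Ew^{|S_h|}\le1+2c_0/\log n\le2$. Since $T$ is independent of the active sets, $Ew^U\le2Ee^{2c_0\alpha}\le2^{1+a_\alpha}$. Markov's inequality and $\log(1+c_0x)\ge c_0\log(1+x)$ now give
$$\Pi(U>u)\le2^{1+a_\alpha}e^{-c_0uL/\kappa},\qquad \kappa=\max\Big[1,\ \frac{L}{\log\{1+\gamma/(p\log n)\}}\Big].\tag{5}$$
Components with empty active sets do not contribute to $U$. This is why infinite stick-breaking will cost no logarithmic factor.

## 3 Posterior concentration

### 3.1 Preliminaries

The closest earlier result is the theorem of Zhou et al. (2013) described above, and references to that paper are to the June 2013 preprint. Related posterior rates are known for conditional tensor factorizations (Yang and Dunson, 2013) and for Gaussian mixtures with many components or sparse centers (Ohn and Lin, 2020; Yao et al., 2022). Minimax theory for low rank probability matrices and tensors is developed by Jain and Orlitsky (2020), Chhor et al. (2024) and Tang et al. (2026). It concerns a few variables with many levels, with no sparsity across variables.

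A transition between a sparse rate and a square root rate is familiar from aggregation (Tsybakov, 2003). For mixtures from a dictionary of $N$ densities, Dalalyan and Sebbar (2017) obtain the Kullback–Leibler rates $k\log N/n$ and $(\log N/n)^{1/2}$, with lower bounds matching up to logarithms. Their matching bounds need densities bounded above and below and a well conditioned Gram matrix. Our components may vanish, may be as large as $d^s$ relative to the baseline, and are linearly dependent, so those results do not yield (1). Compton et al. (2026) allow arbitrary dictionaries, but their rate $N/n$ concerns $N\le n$, whereas here $N=\binom ps d^s$.

We write $H^2(\pi,\pi')=\sum_y\{\pi(y)^{1/2}-\pi'(y)^{1/2}\}^2\le2$, so that $H^2\le\|\pi-\pi'\|_1\le2H$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\chi^2(\pi\|\pi')=\sum_y\pi(y)^2/\pi'(y)-1$. The posterior is $\Pi(\cdot\mid y^{(n)})$, and $P_0,E_0$ refer to sampling from $\pi^0$.

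For $1\le k\le\infty$ and $1\le s\le p$, let $\mathcal F(k,s)$ be the set of tensors (2) with uniform baseline and $\max_h|S_h|\le s$.

### 3.2 Assumptions

The following condition on the hyperparameters holds throughout.

**(B0)** For constants $\beta>0$ and $\bar a\ge2$, we have $1/\bar a\le a_{jl}\le\bar a$ and $\beta p\le\gamma\le(np)^{\bar a}$.

Fix $\delta\in(0,1/2]$. The next conditions are used only where stated.

**(B1)** $p\ge n^\delta$.

**(B2)** $s\le p^{1-\delta}$ and $\min(k,\sqrt n)\le p^{s-\delta}$.

Condition (B2) enters only the lower bound. Under (B1), its second part holds for every $k\le\infty$ as soon as $p\ge n^{1/2+\delta}$ or $s\ge1/\delta$.

To allow an unknown baseline we use the following model for the truth.

**(B3)** $\pi^0=\psi\otimes\bigotimes_{j\notin S_0}\mu^{(j)}$. Here $\psi$ is a mixture of $k$ product distributions on a set $S_0$ of $q\ge1$ variables, and the $\mu^{(j)}$ are arbitrary probability vectors. One of the following holds.

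* **(F)** The baseline is fixed, and $\pi^0$ has a factorization (2) with $k$ components, size $D$ and $\bigcup_hS_h=S_0$.
* **(E)** The baseline is empirical, $\lambda_0^{(j)}(l)=n^{-1}\sum_i1(y_{ij}=l)$, and all $a_{jl}\ge1$. In this case we put $D=k(q+1)$.

Positive constants $c,C,M,n_0$ depend only on $d,\beta,\bar a,a_\alpha,b_\alpha,\delta$. The values of $c$ and $C$ may change between occurrences.

### 3.3 Main results

**Theorem 3.1.** *Fix any nonrandom baseline, any $K\le\infty$ and any probability tensor $\pi^0$. Let $\pi^*$ have a factorization (2) with at most $K$ components and finite size $D$. Put $\epsilon^2=\chi^2(\pi^0\|\pi^*)+DL/n$. Then, with $\kappa$ as in (5),*
$$E_0\,\Pi\{H^2(\pi,\pi^0)>M\kappa\epsilon^2\mid y^{(n)}\}\le Ce^{-2n\epsilon^2}\le C(np)^{-2}.$$

If (B1) holds and $\gamma\ge\beta p^{1+\delta}$, then $\kappa\le C$ and $L\le C\log p$. Taking $\pi^*=\pi^0$ gives the rate $(D\log p/n)^{1/2}$, almost surely by the Borel–Cantelli lemma. For bounded $k$ this is the conclusion of Zhou et al., without their conditions on $s$ and on the component probabilities, and without knowledge of $k$.

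**Theorem 3.2.** *Assume (B1), take the uniform baseline, and define $\rho(k,s)$ by (1).*

*(i) If $K=\infty$ and $\gamma\ge\beta p^{1+\delta}$, for instance $\gamma=\beta p^2$, then for all $1\le k\le\infty$ and $1\le s\le p$,*
$$\sup_{\pi^0\in\mathcal F(k,s)}E_0\,\Pi\{\|\pi-\pi^0\|_1>M\rho(k,s)\mid y^{(n)}\}\le C(np)^{-2}.$$

*(ii) If (B2) holds and $n\ge n_0$, then every estimator $\hat\pi$ satisfies*
$$\sup_{\pi^0\in\mathcal F(k,s)}P_0\{\|\hat\pi-\pi^0\|_1\ge c\rho(k,s)\}\ge1/2.$$

We now turn to the choices made in practice. With unknown marginals and $p-q\gg n$, the whole tensor cannot be estimated in $L_1$ even if $\psi$ is known. The natural target is
$$\tilde\pi=\psi\otimes\bigotimes_{j\notin S_0}\lambda_0^{(j)}.$$
Under (F) this is $\pi^0$. Under (E) it is the estimate of an oracle who knows $S_0$ and $\psi$ and uses empirical frequencies for the other variables.

**Theorem 3.3.** *Assume (B3) and $k\le K<\infty$. Any $\gamma$ satisfying (B0) is allowed, including $\gamma=\beta p$. Let $R$ be any of the following:*

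*(a) $R=Kq$;*

*(b) $R=K+D$, provided (B1) holds and $q\le p^{1-\delta}$;*

*(c) $R=D$, provided (B1) holds and $\gamma\ge\beta Kp^{1+\delta}$.*

*Then for all $x\ge0$,*
$$E_0\,\Pi\{H^2(\pi,\tilde\pi)>M(R+x)L/n\mid y^{(n)}\}\le Ce^{-x}.\tag{6}$$
*Moreover, writing $\pi_J$ for the marginal table of the variables in $J$,*
$$E_0\,\Pi\{\|\pi_J-\pi_J^0\|_1^2>M(R+x+|J|)L/n\text{ for some }J\subset[p]\mid y^{(n)}\}\le Ce^{-x}+(np)^{-2}.\tag{7}$$

Under (F), part (b) shows that $\gamma=\beta p$ attains the rate $(ks\log p/n)^{1/2}$ in probability whenever $k\le K=O(ks)$. Under (E) with bounded $K$, all marginal tables of order at most $q$ are recovered simultaneously at rate $\{q\log(np)/n\}^{1/2}$, whatever the $p-q$ unknown marginals are.

The factor $\log(np)$ cannot in general be replaced by $\log p$.

**Proposition 3.4.** *Take $d=2$, $K=1$, $a_{jl}=1$ and the uniform baseline. Let $1\le s\le\min(p,n/\log n)$. There are $\pi^0\in\mathcal F(1,s)$, with all component probabilities at least $3/8$, such that as $n\to\infty$,*
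$$E_0\,\Pi\{\|\pi-\pi^0\|_1\le c(s\log n/n)^{1/2}\mid y^{(n)}\}\to0.$$

**Remark 3.5.** If $s=o(\log p)$, $\log p=o(\log n)$ and $\gamma=\beta p^2$, this example satisfies the hypotheses of Theorem 3.1 of Zhou et al. and violates its conclusion. That theorem should be read with $\log n=O(\log p)$, which is (B1) and holds in the regimes they discuss.

**Remark 3.6.** The exponent $s$ in the second part of (B2) is sharp. Every component is a mixture of the $\binom psd^s$ tensors that fix $s$ variables and leave the rest uniform. For fixed $s$, Theorem 3.2(i) therefore gives the squared rate $p^s\log p/n$ on $\mathcal F(\infty,s)$. This is $o\{\rho^2(k,s)\}$ when $\min(k,\sqrt n)\ge p^{s+\delta}$.

## 4 Discussion

The difficulty of estimating a sparse probability tensor stops growing with the rank once $k$ reaches $\{d^sn/(s\log p)\}^{1/2}$, and the stick-breaking posterior adapts to this transition. Some questions remain open. When $K=\infty$ and $\gamma=\beta p$ are used together, our bound on the squared error loses the factor $\kappa\asymp L\log n$, and we do not know whether any loss is real. The empirical baseline is covered only for finite $K$. We have not determined the exact rate for growing $d$, for $s=p^{1-o(1)}$ or for $p=n^{o(1)}$. All results concern the exact posterior and do not address the mixing of samplers.

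## Appendix

We use four standard facts.

**(T1)** (Le Cam and Birgé; Ghosal and van der Vaart, 2017, Appendix D.) If $H(\pi^0,\pi^1)=r$, there is a test $\varphi$ based on $n$ observations with $E_0\varphi\le e^{-nr^2/8}$ and $E_\pi(1-\varphi)\le e^{-nr^2/8}$ for all $\pi$ with $H(\pi,\pi^1)<r/2$.

**(T2)** (Fano.) Suppose $N\ge16$ tensors are pairwise at $L_1$ distance at least $2r$, and each has KL divergence at most $(\log N)/(4n)$ from the uniform tensor. Then any estimator has error at least $r$ with probability at least $1/2$ under one of them.

**(T3)** (Gilbert and Varshamov.) For $N\ge256$ and $m\ge1$, there is a code of at least $N^{m/8}$ words in $[N]^m$, any two of which agree in fewer than $m/4$ positions. Greedy selection proves this, since each chosen word excludes at most $2^mN^{3m/4}$ words.

**(T4)** Let $\mathbf n=(n_1,\dots,n_d)$ be counts summing to $n$. Let $\mathrm{Mu}_m$ be the multinomial mass function with $m$ trials and probabilities $\mathbf n/n$. Stirling's bounds give $\mathrm{Mu}_n(\mathbf n)\ge e^{-d}n^{-(d-1)/2}$. Also, the empirical frequencies $\hat\mu$ of $n$ draws from $\mu$ satisfy $\Pr\{\mathrm{KL}(\hat\mu\|\mu)>t\}\le(n+1)^de^{-nt}$ (Cover and Thomas, 2006, Chapter 11).

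### A.1 Proof of Theorem 3.1

We follow the scheme of Ghosal et al. (2000). Write $\Lambda=\prod_i\pi(y_i)/\pi^0(y_i)$, so that $E_0\Lambda\le1$. The following two lemmas are proved in A.5 and A.6.

**Lemma A.1.** *There is a constant $C_1$ such that, for every baseline, every data set, and every $\pi^*$ with a factorization of size $D$ having at most $\min(K,n)$ components,*
$$\int\prod_i\pi(y_i)\,d\Pi\ge e^{-C_1DL}\prod_i\pi^*(y_i).$$

**Lemma A.2.** *There is a constant $C_2$ such that, for every nonrandom baseline, every $\pi^0$, every $u\ge1$ and every $r>0$ with $nr^2\ge C_2uL$,*
$$P_0\Big\{\int_{U\le u,\ H(\pi,\pi^0)>r}\Lambda\,d\Pi>e^{-nr^2/32}\Big\}\le2e^{-nr^2/32}.$$

Put $t=n\epsilon^2\ge L$. Since $H^2\le2$, we may assume $\epsilon\le1$, and then $D\le n$. We have
$$E_0\prod_i\frac{\pi^0(y_i)}{\pi^*(y_i)}=\{1+\chi^2(\pi^0\|\pi^*)\}^n\le e^t.$$
By Markov's inequality and Lemma A.1, $\int\Lambda\,d\Pi\ge e^{-(C_1+3)t}$ outside an event of probability at most $e^{-2t}$.

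Take $u=(C_1+5)\kappa t/(c_0L)\ge1$. By (5),
$$E_0\int_{U>u}\Lambda\,d\Pi\le Ce^{-(C_1+5)t}.$$
Next take $nr^2=M\kappa t$, with $M$ so large that $nr^2\ge C_2uL$ and $nr^2/32\ge(C_1+5)t$. By Lemma A.2, the integral of $\Lambda$ over $\{U\le u,\ H(\pi,\pi^0)>r\}$ is at most $e^{-(C_1+5)t}$ outside an event of probability at most $2e^{-2t}$. Dividing these two bounds by the lower bound on $\int\Lambda\,d\Pi$ proves the theorem. ∎

### A.2 Proof of Theorem 3.2

In this proof we identify tensors with their densities relative to the uniform distribution on $[d]^p$. Integrals and norms refer to that distribution, which leaves $L_1$ distances unchanged.

**Part (i).** For finite $k$, Theorem 3.1 with $\pi^*=\pi^0$ gives the first term of (1). The third term is trivial. For the second, put $B=d^s$. We may assume $Bs\log p\le n$.

We combine Maurey's sampling argument (compare Li and Barron, 1999) with the calculation behind the $\chi^2$ risk of Laplace's add-one rule (see Kamath et al., 2015). Let $f$ be the density of $\pi^0$. Draw components $f_1,\dots,f_m$ independently according to its mixing weights, so that $0\le f_i\le B$ and $Ef_i=f$. Set
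$$g=\frac{B+f_1+\dots+f_{m-1}}{B+m-1}\in\mathcal F(m,s).$$
At every cell, with $0/0=0$, independence and exchangeability give
$$E\frac fg=(B+m-1)\,E\frac{f_m}{B+f_1+\dots+f_{m-1}}\le(B+m-1)\,E\frac{f_m}{f_1+\dots+f_m}\le\frac{B+m-1}{m}.$$
Multiplying by $f$ and integrating shows that $E\chi^2(f\|g)\le B/m$.

Apply Theorem 3.1 with $\pi^*$ a realization of $g$ satisfying $\chi^2(f\|g)\le B/m$, and with $m=\lceil\{Bn/(s\log p)\}^{1/2}\rceil$. Then
$$\epsilon^2\le B/m+2msL/n\le C(Bs\log p/n)^{1/2}.$$

**Part (ii).** Write $\ell=\log p$ and
$$k_*=\min\Big\{k,\ \Big(\frac{d^sn}{s\ell}\Big)^{1/2},\ \frac n{s\ell}\Big\}.$$
Then $\rho^2=k_*s\ell/n\le1$ and $d^s/k_*\ge\rho^2$. By (B1), we can make $p$ as large as needed by increasing $n_0$. In particular $N=\lfloor p/s\rfloor\ge p^{\delta/2}$, and the size requirements of (T2) and (T3) hold below.

Define $\phi$ on $[d]$ by $\phi(1)=1$, $\phi(2)=-1$ and $\phi=0$ elsewhere. We first show that for integers $\Delta\ge1$ and $\zeta>0$ with $\Delta\zeta^2\le1$,
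$$\Big\|\prod_{j\le\Delta}\{1+\zeta\phi(y_j)\}-1\Big\|_1\ge c\zeta\sqrt\Delta.\tag{8}$$
Let $G$ be the function inside the norm, and let $Z=\Delta^{-1/2}\sum_{j\le\Delta}\phi(y_j)$. Then
$$\int GZ=2\zeta\sqrt\Delta/d,\qquad \|G\|_2^2\le e^{\Delta\zeta^2}-1\le2\Delta\zeta^2,\qquad \|Z\|_4^4\le3.$$
Hölder's inequality $\int GZ\le\|G\|_1^{1/2}\|G\|_2^{1/2}\|Z\|_4$ gives (8).

*Case 1: $k_*\le4d^{\lceil s/2\rceil}$.* We use components that occupy disjoint sets of cells. Let $a$ be the largest integer in $[0,s/2]$ with $d^a\le k$. Put $m=d^a$ and $t=s-a\ge s/2$. Then $m\ge\min(k,d^{s/2})/d\ge ck_*$.

Since $a+tN\le p$, we can choose $t$ disjoint blocks of $N$ variables outside $[a]$. A word $\omega\in[N]^{mt}$ selects, for each $v\in[d]^a$ and each block $i$, a variable $\omega(v,i)$ in that block. Define
$$f_\omega(y)=\prod_{i=1}^t\{1+\zeta\phi(y_{\omega(v,i)})\}\quad\text{when }(y_1,\dots,y_a)=v,$$
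where $t\zeta^2=\min\{1,\ mt\log N/(32n)\}$. This is a mixture of $m$ products, each with $a+t=s$ active variables. Its KL divergence from the uniform tensor is at most $t\zeta^2$.

Restrict $\omega$ to a code from (T3). For distinct $\omega,\omega'$, let $\Delta_v$ count the blocks with $\omega(v,i)\ne\omega'(v,i)$, so that $\sum_v\Delta_v\ge3mt/4$. Given $v$, the $\Delta_v$ variables selected by $\omega$ in those blocks are jointly uniform under $f_{\omega'}$. Marginalizing to them and using (8),
$$\|f_\omega-f_{\omega'}\|_1\ge\frac{c\zeta}{m}\sum_v\sqrt{\Delta_v}\ge\frac{c\zeta}{m\sqrt t}\sum_v\Delta_v\ge c\zeta\sqrt t\ge c\rho.$$
The claim follows from (T2).

*Case 2: $k_*>4d^{\lceil s/2\rceil}$.* Here the components overlap. Put
$$m=\lfloor k_*/2\rfloor,\qquad t=\min(s,\lfloor\log_dm\rfloor),\qquad B=d^t.$$
Then $k_*/4\le m\le k-1$, $t\ge s/2$, $B\le m$, and
$$B/m\ge\min(d^s/k_*,1/d)\ge\rho^2/d.\tag{9}$$

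*Choice of active sets.* Given a family $\mathcal A$ of $t$-subsets of $[p]$, call a nonempty $A\subset S$ *private* to $S\in\mathcal A$ if no other member of $\mathcal A$ contains it. We construct a family with
$$N'=\lfloor|\mathcal A|/m\rfloor\ge p^{cs},\qquad \sum_{A\text{ private to }S}(d-1)^{|A|}\ge cB\quad\text{for all }S\in\mathcal A.\tag{10}$$

Suppose first that $s>64/\delta^2$. Take $t$ disjoint blocks of $N$ variables, and let $\mathcal A$ consist of the sets that pick one variable per block according to a code from (T3). Then $|\mathcal A|\ge p^{\delta s/32}$, while $m\le n\le p^{1/\delta}\le p^{\delta s/64}$. Every subset of $S$ with at least $t/4$ elements is private. The sum in (10) is therefore at least $B\Pr\{\mathrm{Bin}(t,1-1/d)\ge t/4\}\ge B/2$.

Suppose next that $s\le64/\delta^2$, and take all $t$-subsets. Each is private to itself, and $(d-1)^t\ge cB$. If $t<s$, then $m<d^s\le C$ and $|\mathcal A|\ge p$. If $t=s$, then $|\mathcal A|\ge cp^s$, and (B2) gives $m\le C\min(k,\sqrt n)\le Cp^{s-\delta}$. This proves (10).

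Choose $m$ disjoint groups of $N'$ members of $\mathcal A$, and a code in $[N']^m$ from (T3). A codeword $\omega$ selects sets $S_1,\dots,S_m$, one from each group.

*Choice of levels.* For levels $l_{hj}\in[d]$, put
$$f_h(y)=\prod_{j\in S_h}d\,1(y_j=l_{hj}),\qquad g_\omega=\sum_{h=1}^m(f_h-1).$$
Draw the levels independently and uniformly. For each fixed $y$, the $f_h(y)$ are then independent, however the sets overlap. Each equals $B$ with probability $1/B$ and is zero otherwise. Hence
$$E\|g_\omega\|_4^4\le3m^2B^2+mB^3\le4m^2B^2.$$
For each codeword separately, fix levels such that $\|g_\omega\|_4^4\le4m^2B^2$.

*Separation.* We have the expansion
$$f_h=\sum_{A\subset S_h}\prod_{j\in A}\{d\,1(y_j=l_{hj})-1\}.$$
Terms belonging to different sets $A$ are orthogonal, whatever their levels. The term for $A$ has squared norm $(d-1)^{|A|}$.

If $\omega\ne\omega'$, at least $3m/4$ of the sets selected by $\omega$ are not selected by $\omega'$. Each private subset of such a set occurs exactly once in the expansion of $G=g_\omega-g_{\omega'}$. So (10) gives $\|G\|_2^2\ge cmB$. Since $\|G\|_4^2\le8mB$, Hölder's inequality yields
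$$\|G\|_1\ge\|G\|_2^3/\|G\|_4^2\ge c\sqrt{mB}.$$

Finally, define $\zeta\in(0,1]$ by $\zeta^2B/m=\min\{B/m,\ m\log N'/(64n)\}$. The densities $1+\zeta g_\omega/m$ belong to $\mathcal F(m+1,s)\subset\mathcal F(k,s)$. Their KL divergences from the uniform tensor are at most
$$\zeta^2\|g_\omega\|_2^2/m^2\le2\zeta^2B/m\le m\log N'/(32n).$$
Their pairwise $L_1$ distances are at least $c\zeta\sqrt{B/m}$, which is at least $c\rho$ by (9), (10) and $m\ge k_*/4$. The claim follows from (T2). ∎

### A.3 Proof of Theorem 3.3

For $\gamma=\beta p$ the tail bound (5) is too weak, so we bound the posterior size of the active sets directly. The idea of averaging over the null coordinates comes from Castillo and van der Vaart (2012). Under (E) we must average conditionally on the column totals, which requires the next lemma. It is proved in A.7.

**Lemma A.3.** *Let $X_1,\dots,X_n$ be a uniformly random ordering of a sequence in $[d]$ with counts $\mathbf n$, and put $b=\mathbf n/n$. Let $I_1,\dots,I_t$ be disjoint subsets of $[n]$. Let $\lambda_1,\dots,\lambda_t$ be Dirichlet vectors with parameters in $[1,\bar a]$, independent of each other and of $X$. For every $\eta>0$ and $n\ge n_0(\eta,d,\bar a)$,*
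$$E\prod_{h=1}^t\prod_{i\in I_h}\frac{\lambda_h(X_i)}{b(X_i)}\le e^{\eta t}.$$

In all cases $k,q\le R$ and $q\le D\le2R$. By enlarging $M$, we may assume that $n$ is large and $R\le n$.

We regard $\Pi$ as a distribution on weights, active sets and free vectors. It does not depend on the data, although under (E) the resulting tensor $\pi$ does. In this proof put $\Lambda=\prod_i\pi(y_i)/\tilde\pi(y_i)$. The tensor $\tilde\pi$ has a factorization of size $D$ relative to the baseline in use; under (E), take every active set equal to $S_0$. So Lemma A.1 gives
$$\int\Lambda\,d\Pi\ge e^{-C_1DL}.\tag{11}$$

*Step 1: averaging over the null columns.* Let
$$W_0=\sum_{h\le K}|S_h\cap S_0|,\qquad W_1=\sum_{h\le K}|S_h\setminus S_0|,\qquad W=W_0+W_1\ge U.$$
Let $\xi$ collect the weights, the sets $S_h\cap S_0$ and the free vectors of variables in $S_0$. Put $\Lambda_0=\prod_i\pi_{S_0}(y_{iS_0})/\psi(y_{iS_0})$, which depends on the parameters only through $\xi$. Let $\mathcal G$ be generated by the data columns in $S_0$ and, under (E), also by the counts in every other column.

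Define $\eta$ by $e^{2\eta}=1+\beta/2$. We claim that for every event $\mathcal E$ determined by $\xi$ and the active sets,
$$E_0\Big(\int_{\mathcal E}\Lambda\,d\Pi\ \Big|\ \mathcal G\Big)\le\int_{\mathcal E}\Lambda_0e^{\eta W_1}\,d\Pi.\tag{12}$$
Expanding the likelihood over allocations $z\in[K]^n$ gives
$$\Lambda=\sum_z\Bigg\{\prod_i\frac{\nu_{z_i}\prod_{j\in S_0}\lambda_{z_i}^{(j)}(y_{ij})}{\psi(y_{iS_0})}\Bigg\}\prod_{j\notin S_0}\ \prod_{i:\,j\in S_{z_i}}\frac{\lambda_{z_i}^{(j)}(y_{ij})}{\lambda_0^{(j)}(y_{ij})}.$$
The terms in braces are $\mathcal G$-measurable and sum to $\Lambda_0$. Given $\mathcal G$, the columns outside $S_0$ are independent.

Fix $z$, $\xi$ and the active sets, and average the factor of column $j\notin S_0$ over that column and its free vectors. Under (F) the result is at most one. Under (E) the column is a uniformly random ordering, so Lemma A.3 bounds the result by $\exp(\eta\,\#\{h:j\in S_h\})$. Multiplying over $j$ and summing over $z$ proves (12).

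*Step 2: the size of the active sets.* We show that for a large constant $C_3\ge1$,
$$E_0\Pi\{W>C_3(R+x)\mid y^{(n)}\}\le Ce^{-x}.\tag{13}$$
Given $\xi$, the $\tau_h$ are independent $\mathrm{Beta}(1+s_h,\gamma+q-s_h)$ variables, where $s_h=|S_h\cap S_0|$. By (4) and $\gamma\ge\beta p$,
$$\Pi(W_1=0\mid\xi)\ge(1+1/\beta)^{-K-W_0},\qquad E_\Pi(e^{2\eta W_1}\mid\xi)\le2^{K+W_0}.\tag{14}$$
Let $\mathcal E=\{\eta W_1>(K+W_0)\log(2+2/\beta)+x\}$. Then (14) gives
$$E_\Pi(e^{\eta W_1}1_{\mathcal E}\mid\xi)\le e^{-x}\,\Pi(W_1=0\mid\xi).$$
The right side of (12) is thus at most $e^{-x}Z_0$, where $Z_0=\int_{W_1=0}\Lambda_0\,d\Pi$ is positive and $\mathcal G$-measurable. Since $\Lambda=\Lambda_0$ on $\{W_1=0\}$, we also have $\int\Lambda\,d\Pi\ge Z_0$. Therefore
$$E_0\Pi\{W_1>C(K+W_0+x)\mid y^{(n)}\}\le e^{-x}.\tag{15}$$
As $W_0\le Kq$, this proves (13) in case (a).

For the other cases, note that the baseline on $S_0$ takes at most $(n+1)^{dq}$ values. Summing over them gives $E_0\Lambda_0\le(n+1)^{dq}$. By (11) and (12), every event $\mathcal E$ determined by the active sets satisfies
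$$E_0\Pi(\mathcal E\mid y^{(n)})\le e^{CDL}E_\Pi(e^{\eta W_1}1_{\mathcal E}).\tag{16}$$

In case (b), take $w=1+\gamma/(2q)$. Then $\log(w/2)\ge cL$, and $E_\Pi w^{W_0}\le2^K$ by (4). Using (14),
$$E_\Pi\{e^{\eta W_1}1(W_0>v)\}\le2^KE_\Pi\{2^{W_0}1(W_0>v)\}\le4^Ke^{-cvL}.$$
Taking $v=C(K+D+x)$ in (16) and combining with (15) proves (13).

In case (c), take $w=1+\gamma/(2Kp)$. Then $\log w-\eta\ge cL$, and $E_\Pi w^W\le\{1-1/(2K)\}^{-K}\le2$. Hence $E_\Pi\{e^{\eta W}1(W>v)\}\le2e^{-cvL}$. Taking $v=C(D+x)$ in (16) proves (13).

*Step 3: testing.* Put $u=C_3(R+x)$ and $nr^2=M(R+x)L$, with $M$ large. Under (F), (6) follows from (11), (13) and Lemma A.2.

Under (E), we make the testing bound uniform over the values of the baseline, in the spirit of Donnet et al. (2018). This is possible because only a few baseline vectors enter each likelihood ratio.

Split $\{W\le u\}$ according to the set $A=S_0\cup\bigcup_hS_h$, which has at most $(p+1)^u$ possible values. Let $N_A$ be the integral of $\Lambda$ over the part of the piece indexed by $A$ on which $H(\pi,\tilde\pi)>r$. On this piece, $\pi$ and $\tilde\pi$ have the common factor $\bigotimes_{j\notin A}\lambda_0^{(j)}$, which cancels from both $\Lambda$ and $H$. So $N_A$ depends only on the data columns in $A$.

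Fix one of the at most $(n+1)^{d(q+u)}$ possible values $b$ of the empirical baseline on $A$, and extend it by uniform vectors outside $A$. Let $\tilde\pi_b$ and $N_{A,b}$ be defined as $\tilde\pi$ and $N_A$, using this nonrandom baseline.

Empirical frequencies maximize the multinomial likelihood. So any realization of the columns in $A$ with frequencies $b$ is at least as probable under $\tilde\pi_b$ as under $\pi^0$. Lemma A.2, applied with true tensor $\tilde\pi_b$, gives
$$P_0\{(\lambda_0^{(j)})_{j\in A}=b,\ N_A>e^{-nr^2/32}\}\le P_{\tilde\pi_b}\{N_{A,b}>e^{-nr^2/32}\}\le2e^{-nr^2/32}.$$
There are at most $e^{CuL}$ pairs $(A,b)$. Hence $\sum_AN_A\le e^{CuL-nr^2/32}$ outside an event of probability at most $2e^{CuL-nr^2/32}$. Together with (11) and (13), this proves (6).

Under (F), (7) is immediate from (6) after enlarging $M$. Under (E), (T4) shows that $\max_{j\notin S_0}\mathrm{KL}(\lambda_0^{(j)}\|\mu^{(j)})\le CL/n$ with probability at least $1-(np)^{-2}$. On this event, Pinsker's inequality gives $\|\tilde\pi_J-\pi_J^0\|_1^2\le C|J|L/n$ for all $J$. Since $\|\pi_J-\tilde\pi_J\|_1\le2H(\pi,\tilde\pi)$, (7) follows. ∎

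### A.4 Proof of Proposition 3.4

Let $\pi^0$ have density $\prod_{j\le s}\{1+\zeta\phi(y_j)\}$ relative to the uniform tensor, with $\zeta^2=\log n/(16n)$. Fix $j\le s$, and let $\mathbf n=(X,n-X)$ be the counts in column $j$. By Chebyshev's inequality, $|X/n-1/2|\le\zeta$ with probability at least $1-16/\log n$.

On this event, the KL divergence of $\mathbf n/n$ from $(1/2,1/2)$ is at most $4\zeta^2$. By (T4), the Bayes factor for including $j$ in $S_1$ satisfies
$$\frac{2^n}{(n+1)\binom nX}\le\frac{e^{4n\zeta^2}}{(n+1)\mathrm{Mu}_n(\mathbf n)}\le e^2n^{-1/4}.$$
By (3), the prior odds of inclusion given $S_1\setminus\{j\}$ are at most $p/\gamma\le1/\beta$. Hence $E_0\Pi(j\in S_1\mid y^{(n)})\to0$, uniformly in $j\le s$.

By Markov's inequality, the expected posterior probability that $S_1$ omits at least $s/2$ variables of $[s]$ tends to one. Marginalizing to the omitted variables and applying (8) gives $\|\pi-\pi^0\|_1\ge c\zeta\sqrt s$ on that event. ∎

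### A.5 Proof of Lemma A.1

We use shrunken copies of the simplex, as in Blum and Kalai (1999). Let $\pi^*$ have $k$ components, active sets $S_h^*$, and stick-breaking fractions $v_1^*,\dots,v_k^*$ with $v_k^*=1$. Put $\eta=1/\{n(k+p)\}$, so that $\log(1/\eta)\le CL$. Consider the event that, for all $h\le k$ and $j\in S_h^*$,
$$S_h=S_h^*,\qquad V_h\in(1-\eta)v_h^*+[0,\eta],\qquad \lambda_h^{(j)}\ge(1-\eta)\lambda_h^{*(j)}\ \text{ entrywise}.$$
On this event, $V_h\ge(1-\eta)v_h^*$ and $1-V_h\ge(1-\eta)(1-v_h^*)$. Thus $\pi\ge(1-\eta)^{k+p}\pi^*\ge(1-1/n)\pi^*$ in every cell, and $\prod_i\pi(y_i)\ge\frac14\prod_i\pi^*(y_i)$.

It remains to show that the event has prior probability at least $e^{-CDL}$. By (3) and (B0), the conditions on the active sets have probability at least $e^{-CDL}$.

With probability at least $c$ we have $\alpha\in[1/2,1]$, and then each $V_h$ with $h<K$ has density at least $1/2$. If $k=K$, the condition on $V_K$ holds automatically. The conditions on the $V_h$ therefore have probability at least $c(\eta/2)^k$.

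The condition on a free vector holds on the set of points $(1-\eta)\lambda_h^{*(j)}+\eta x$, where $x$ ranges over probability vectors with entries at least $1/(2d)$. This set has relative volume $(\eta/2)^{d-1}$, and the Dirichlet density on it is at least $c\{\eta/(2d)\}^{d\bar a}$. Each free vector thus contributes a factor of at least $e^{-CL}$. Multiplying these bounds proves the lemma. ∎

### A.6 Proof of Lemma A.2

We may take $u$ to be an integer. The domain of integration is empty if $r^2\ge2$, so we may also assume $u\le n$.

Suppose $U\le u$. Replacing every component after the $T$th by the baseline product changes $\pi$ by at most $2/n$ in $L_1$. The result is a mixture of the baseline product and at most $u$ other components, with at most $u$ free vectors in total. Round its weights and free vectors to probability vectors whose entries are multiples of $1/(2dn^2)$. The $L_1$ distance between product distributions is at most the sum of the distances between their factors, so rounding costs at most $2/n$ more.

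The number of rounded tensors is at most
$$(up+1)^u(2dn^2+1)^{(d+1)u+1}\le e^{CuL}.$$
They form a Hellinger net of $\{U\le u\}$ with radius $2/\sqrt n$, which is at most $r/4$ when $C_2$ is large.

Let $\varphi$ be the maximum of the tests (T1) over the net points at distance at least $3r/4$ from $\pi^0$. For large $C_2$,
$$E_0\varphi\le e^{CuL-nr^2/16}\le e^{-nr^2/32}.$$
Also $E_\pi(1-\varphi)\le e^{-nr^2/16}$ throughout the domain of integration. If $I$ denotes the integral in the lemma, Fubini's theorem gives $E_0\{(1-\varphi)I\}\le e^{-nr^2/16}$. Hence
$$P_0(I>e^{-nr^2/32})\le E_0\varphi+e^{nr^2/32}E_0\{(1-\varphi)I\}\le2e^{-nr^2/32}.\qquad∎$$

### A.7 Proof of Lemma A.3

The case $t=0$ is trivial, so let $t\ge1$. Put $I=\bigcup_hI_h$ and $m=|I|$. The function $Q(v)=E\prod_h\prod_{i\in I_h}\lambda_h(v_i)$ is a probability mass function on $[d]^I$.

The expectation in the lemma equals $\sum_vQ(v)G(v)$. Here the sum runs over $v$ whose count vector $\mathbf m=(m_1,\dots,m_d)$ satisfies $\mathbf m\le\mathbf n$, and
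$$G(v)=\frac{\Pr(X_I=v)}{\prod_{i\in I}b(v_i)}=\frac{\prod_l\prod_{i=0}^{m_l-1}(1-i/n_l)}{\prod_{i=0}^{m-1}(1-i/n)}=\frac{\mathrm{Mu}_{n-m}(\mathbf n-\mathbf m)}{\mathrm{Mu}_n(\mathbf n)}.$$
The last form holds because $X$ is distributed as an independent sample from $b$ conditioned to have counts $\mathbf n$.

Suppose $m\le n^{3/5}$. The product form and the Cauchy–Schwarz inequality give
$$\log G(v)\le\frac{m^2}{2(n-m)}-\sum_{l:\,n_l>0}\frac{(m_l-1)_+^2}{2n_l}\le\frac{m^2}{2(n-m)}-\frac{(m-d)_+^2}{2n}\le\frac{m^3}{2n(n-m)}+\frac{dm}n.$$
This is at most $\eta$ for large $n$, which proves the claim in this case.

Suppose $m>n^{3/5}$. Some $I_h$ has $m'\ge m/t$ elements. Under a uniform Dirichlet distribution, the count vector on $I_h$ is uniform over its $\binom{m'+d-1}{d-1}$ possible values. Our Dirichlet densities are bounded, since their parameters lie in $[1,\bar a]$. So under $Q$ each value has probability at most $C(t/m)^{d-1}$.

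The counts on the other sets are independent of those on $I_h$, so the same bound holds for each value of $\mathbf m$. Since $\sum_{\mathbf m}\mathrm{Mu}_{n-m}(\mathbf n-\mathbf m)\le1$, (T4) gives
$$\sum_vQ(v)G(v)\le C(t/m)^{d-1}n^{(d-1)/2}\le C(tn^{-1/10})^{d-1}.$$
As $\sup_{t\ge1}t^{d-1}e^{-\eta t}<\infty$, this is at most $e^{\eta t}$ for all $t\ge1$ once $n$ is large. ∎
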